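\documentclass[12pt]{article}

\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{fullpage}
\usepackage[sc]{mathpazo}
\usepackage{mathtools}
\usepackage[round]{natbib}

\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newtheorem{theorem}{Theorem}

\newcommand{\T}{\intercal}
\newcommand{\one}{\mathbf{1}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\eq}[1]{Eq.~(\ref{eq:#1})}
\newcommand{\sect}[1]{Section~\ref{sec:#1}}

\title{\bf A short proof of the near-cubic bound\\ for computing meeting times on graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Two random walkers move on a connected, undirected, weighted graph with $N$ nodes, one at a time, until they collide. McAvoy showed that the Poisson equation for this process, which includes the equation for expected meeting times, can be solved in $O(N^{3}\log^{2}N)$ operations and $\Theta(N^{2})$ space, with $O(N^{3})$ operations for each further source. We give a short proof in the same cost model, where real arithmetic is exact and a symmetric eigendecomposition costs $O(N^{3})$. The proof needs neither the bordered system nor the fast Cauchy matrix-vector product of the original, and the only fast subroutine it calls is polynomial multiplication. Its main observation is that each entry of the correction matrix is a fixed linear combination of the coefficients of $a(z)a(-z)$, where $a$ is the numerator of an entry of the resolvent. A brief additional argument, which also uses fast polynomial division, lowers the bound to $O(N^{3}\log N)$. These are arithmetic operation counts, and we make no claim of numerical stability.
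\end{abstract}

\section{Introduction}
Meeting times of random walkers determine the effects of weak selection in graph-structured populations \citep{allen2017,mcavoy2021}. Consider a connected, undirected graph on $N\geqslant 2$ nodes with weights $W_{ij}\geqslant 0$ and weighted degrees $w_{i}\coloneqq\sum_{k}W_{ik}$. Its random walk has transition matrix $P_{ij}\coloneqq W_{ij}/w_{i}$ and stationary distribution $\pi_{i}\coloneqq w_{i}/\sum_{k}w_{k}$. In the \emph{lazy pair walk}, a fair coin decides which of two walkers takes the next step, and the process ends once they share a node. Given a source $F\in\mathbb{R}^{N\times N}$ and a prescribed diagonal $h\in\mathbb{R}^{N}$, the Poisson equation for this walk is
\begin{align}
H_{ij} &= \begin{cases}
h_{i} & i=j , \\
F_{ij} + \frac{1}{2}\sum_{k=1}^{N}P_{ik}H_{kj} + \frac{1}{2}\sum_{k=1}^{N}P_{jk}H_{ik} & i\neq j .
\end{cases}\label{eq:poisson}
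\end{align}
The expected meeting times are the solution for $F=\one\one^{\T}$ and $h=0$.

Gaussian elimination on \eq{poisson} costs $O(N^{6})$ operations. \citet{mcavoy2026} reduced this to $O(N^{3}\log^{2}N)$, and his is the only proof of that bound we know of. He adds an unknown diagonal matrix to the source, expands both walkers in an eigenbasis, and arrives at a bordered system in $N+1$ unknowns, which is solvable by a positive-definiteness argument. Each entry of its main block is then found with a fast Cauchy matrix-vector product. That cited algorithm forms the numerator of a sum of $N$ fractions and evaluates it at $N$ points, which in turn requires a tree of fast polynomial divisions \citep{gerasoulis1988,pan2001}.

We keep McAvoy's eigendecomposition and his diagonal correction, a device also used for SimRank \citep{maehara2014}, and we replace the two steps that follow them. First, we expand only one walker in the eigenbasis. Exactly one of the resulting equations is singular, and we use it to \emph{define} the diagonal correction. No compatibility condition is left over, so no border is needed. Second, each entry of the resulting correction matrix involves a single polynomial $a$, through the products $a(\mu)a(-\mu)$ at the eigenvalues $\mu$. Exchanging two sums turns the entry into an inner product with a vector that depends only on the graph, so the polynomial never has to be evaluated.

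The ingredients are classical. Reducing a Sylvester equation to shifted linear systems is the approach of \citet{golub1979}, and multiplying by $\pi$ to identify an unknown diagonal is how \citet{kemeny1960} find mean return times. In control theory, the squared $\mathcal{H}_{2}$ norm of a stable rational function is written as a sum of residues times values at the reflected poles \citep{gugercin2008}, and it has long been computed from polynomial coefficients \citep{james1947}. What we exploit is that all $N^{2}$ rational functions here have the same denominator.

Sections~\ref{sec:separate}--\ref{sec:complete} contain the whole proof of McAvoy's theorem. \sect{log} removes one logarithm, and \sect{evol} records the consequences for evolutionary dynamics.

\section{Algorithm}\label{sec:algorithm}
We count exact arithmetic operations and comparisons on real numbers. Like \citet{mcavoy2026}, we charge $O(N^{3})$ operations and $O(N^{2})$ space for the eigendecomposition of a symmetric $N\times N$ matrix. Beyond this and Gaussian elimination, the proof of Theorem~\ref{thm:main} uses one algorithmic fact: the fast Fourier transform multiplies two polynomials of degree at most $n$ in $O(n\log n)$ operations and $O(n)$ space \citep[Section~8.2]{gathen2013}.

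\subsection{Separating one walker}\label{sec:separate}
With $L\coloneqq\frac{1}{2}(I-P)$, \eq{poisson} says that $H$ has diagonal $h$ and that $LH+HL^{\T}$ agrees with $F$ off the diagonal.

Let $\Pi\coloneqq\diag(\pi)$. Diagonalizing the symmetric matrix $\Pi^{1/2}L\Pi^{-1/2}$ gives
\begin{align*}
L &= V\diag(\mu_{1},\dots,\mu_{N})\,U , & U &\coloneqq V^{-1} .
\end{align*}
The eigenvalues are nonnegative because $P$ is stochastic, and $0$ is simple because the graph is connected. From now on, sums and products indexed by $\mu$ run over the \emph{distinct} eigenvalues. The spectral projections and the resolvent of $L$ are
\begin{align}
E_{\mu} &\coloneqq \sum_{k\,:\,\mu_{k}=\mu}V_{\ast k}U_{k\ast} , &
R(z) &\coloneqq (L+zI)^{-1} = \sum_{\mu}\frac{E_{\mu}}{z+\mu} , \label{eq:resolvent}
\end{align}
and they satisfy $LE_{\mu}=\mu E_{\mu}$, $\sum_{\mu}E_{\mu}=I$, and $E_{0}=\one\pi^{\T}$.

For any $N\times N$ matrix $C$, let $G(C)\coloneqq\sum_{\mu>0}R(\mu)\,C\,E_{\mu}^{\T}$. Since $E_{\mu}^{\T}L^{\T}=\mu E_{\mu}^{\T}$,
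\begin{align}
L\,G(C)+G(C)\,L^{\T} &= \sum_{\mu>0}(L+\mu I)R(\mu)\,C\,E_{\mu}^{\T} = C-C\pi\one^{\T} . \label{eq:G}
\end{align}
Computing $G(C)$ takes $O(N^{3})$ operations. Indeed, it is the sum of the $N-1$ rank-one matrices $R(\mu_{k})\,C\,U_{k\ast}^{\T}V_{\ast k}^{\T}$ with $\mu_{k}>0$, and the eigendecomposition lets us apply $R(\mu_{k})$ to a vector in $O(N^{2})$.

\subsection{Diagonal correction}\label{sec:diagonal}
The diagonal of $F$ does not appear in \eq{poisson}, so we reset it to make $F\pi=0$, which is possible since every $\pi_{i}$ is positive. For $y\in\mathbb{R}^{N}$, define
\begin{align}
C_{y} &\coloneqq F+\diag(\Pi^{-1}Ly) , & H_{y} &\coloneqq y\one^{\T}+G(C_{y}) . \label{eq:Hy}
\end{align}
Then $C_{y}\pi=Ly$. Together with \eq{G} and $L\one=0$, this gives
\begin{align}
LH_{y}+H_{y}L^{\T} &= Ly\one^{\T}+C_{y}-C_{y}\pi\one^{\T} = C_{y} . \label{eq:solves}
\end{align}
Thus $H_{y}$ satisfies the off-diagonal part of \eq{poisson} for \emph{every} $y$. By \eq{Hy}, its diagonal equals $h$ exactly when
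\begin{align}
(I+M\Pi^{-1}L)\,y &= h-g , \label{eq:system}
\end{align}
where $g_{i}\coloneqq G(F)_{ii}$ and
\begin{align}
M_{ij} &\coloneqq \sum_{\mu>0}R(\mu)_{ij}\,(E_{\mu})_{ij} . \label{eq:M}
\end{align}

Both \eq{poisson} and \eq{system} are nonsingular, by the maximum principle. Suppose that $H$ solves \eq{poisson} with $F=0$ and $h=0$. Each off-diagonal entry is then a weighted average, so if the maximum of $H$ is attained at $(i,j)$ with $i\neq j$, it is also attained at $(k,j)$ for every neighbor $k$ of $i$. Following a path from $i$ to $j$ shows that the maximum is $H_{jj}=0$. The same holds for $-H$, so $H=0$. Now suppose that $(I+M\Pi^{-1}L)y=0$, and take $F=0$. We have just shown that $H_{y}=0$. Hence $C_{y}=0$ by \eq{solves}, and $y=0$ by \eq{Hy}.

\subsection{Resolvent numerators and complexity}\label{sec:numerators}
It remains to form $M$. Fix $i$ and $j$, and put the fractions of \eq{resolvent} over their common denominator:
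\begin{align}
R(z)_{ij} &= \sum_{\mu}\frac{(E_{\mu})_{ij}}{z+\mu} = \frac{a(z)}{q(z)} , & q(z) &\coloneqq \prod_{\mu}(z+\mu) . \label{eq:fraction}
\end{align}
The polynomial $a$ has degree less than $\deg q\leqslant N$. The roots of $q$ are simple, so taking the residue at $-\mu$ gives $(E_{\mu})_{ij}=a(-\mu)/q'(-\mu)$. Both factors in \eq{M} therefore come from $a$. Writing $a(z)a(-z)=\sum_{m}b_{m}z^{m}$, we obtain
\begin{align}
M_{ij} &= \sum_{\mu>0}\frac{a(\mu)\,a(-\mu)}{q(\mu)\,q'(-\mu)} = \sum_{m=0}^{2N-2}\gamma_{m}b_{m} , &
\gamma_{m} &\coloneqq \sum_{\mu>0}\frac{\mu^{m}}{q(\mu)\,q'(-\mu)} . \label{eq:key}
\end{align}
The numbers $\gamma_{m}$ do not depend on $i$ or $j$, and we compute them once, directly, in $O(N^{2})$ operations. Given $a$, the entry $M_{ij}$ costs one polynomial multiplication and one inner product.

To find $a$, first compute the numbers $(E_{\mu})_{ij}=\sum_{k:\mu_{k}=\mu}V_{ik}U_{kj}$, which takes $O(N)$ operations in all. Then add the fractions of \eq{fraction} in pairs by the rule
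\begin{align*}
\frac{a_{1}}{d_{1}}+\frac{a_{2}}{d_{2}} &= \frac{a_{1}d_{2}+a_{2}d_{1}}{d_{1}d_{2}} ,
\end{align*}
add the results in pairs, and so on, without cancelling common factors. This standard procedure reaches $a/q$ in at most $\lceil\log_{2}N\rceil$ rounds. In each round, the degrees of the denominators sum to at most $N$ and every numerator has lower degree than its denominator, so the round costs $O(N\log N)$. Each entry of $M$ thus takes $O(N\log^{2}N)$ operations and $O(N)$ working space.

\subsection{The complete algorithm}\label{sec:complete}
Algorithm~\ref{alg:main} collects these steps.

\begin{algorithm}[ht]
\caption{Solving the Poisson equation through resolvent numerators}\label{alg:main}
\begin{algorithmic}[1]
\Require Weighted graph $W$, source $F$, and prescribed diagonal $h$
\Ensure The matrix $H$ satisfying \eq{poisson}
\Statex \textit{Once per graph:}
\State Diagonalize $L$, and compute $\gamma_{0},\dots,\gamma_{2N-2}$ \hfill $O(N^{3})$
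\State For each $(i,j)$ in turn, find $a$ and then $M_{ij}$ from \eq{key} \hfill $O(N^{3}\log^{2}N)$
\Statex \textit{Once per pair $(F,h)$:}
\State Reset the diagonal of $F$ so that $F\pi=0$, and compute $G(F)$ \hfill $O(N^{3})$
\State Solve \eq{system} for $y$ \hfill $O(N^{3})$
\State Return $H_{y}$ from \eq{Hy} \hfill $O(N^{3})$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[\citealp{mcavoy2026}]\label{thm:main}
In the cost model above, for every connected, undirected, weighted graph on $N$ nodes and all $F$ and $h$, the unique solution of \eq{poisson} can be computed in $O(N^{3}\log^{2}N)$ operations and $\Theta(N^{2})$ space. After a setup of this cost that depends only on the graph, each further pair $(F,h)$ takes $O(N^{3})$ operations.
\end{theorem}

\begin{proof}
By \sect{diagonal}, Algorithm~\ref{alg:main} returns the unique solution. Its operation counts are those of Sections~\ref{sec:separate} and~\ref{sec:numerators}. It stores a bounded number of $N\times N$ matrices and reuses the same working space for every entry of $M$. The output itself has $N^{2}$ entries.
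\end{proof}

The original statement takes $F$ to be symmetric, an assumption we did not need.

\subsection{Removing a logarithm}\label{sec:log}
Since \eq{key} involves no evaluation of $a$, the second logarithm comes only from finding $a$. We can remove it by sharing work among the entries, using the fact that $V_{ik}U_{kj}$ has one factor depending on $i$ and one depending on $j$. Entries of matrix powers have been obtained from polynomial products in a similar way, for matrices with a single invariant factor \citep{sankowski2019,karczmarz2023}. We must also allow repeated eigenvalues.

Let $K_{t}$ be the set of indices $k$ for which $\mu_{k}$ is the $t$th occurrence of its value in the list $\mu_{1},\dots,\mu_{N}$. Let $K_{1},\dots,K_{T}$ be the nonempty such sets, and put $n_{t}\coloneqq|K_{t}|$ and $q_{t}(z)\coloneqq\prod_{k\in K_{t}}(z+\mu_{k})$. Then $q_{1}=q$, each $q_{t+1}$ divides $q_{t}$, and $\sum_{t}n_{t}=N$. For all $i$, $j$, and $t$, let $\alpha_{it}$ and $\beta_{jt}$ be the polynomials of degree less than $n_{t}$ with
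\begin{align*}
\alpha_{it}(-\mu_{k}) &= q_{t}'(-\mu_{k})\,V_{ik} , & \beta_{jt}(-\mu_{k}) &= U_{kj} && (k\in K_{t}) .
\end{align*}
Newton interpolation finds each of them in $O(n_{t}^{2})$ operations. All of these polynomials, together with the quotients $q_{t}/q_{t+1}$, therefore take $O(N^{3})$ operations and $O(N^{2})$ space.

Now fix $i$ and $j$. We claim that the numerator $a$ of \eq{fraction} is the remainder modulo $q$ of
\begin{align*}
s &\coloneqq \sum_{t=1}^{T}\frac{q}{q_{t}}\,\alpha_{it}\,\beta_{jt} .
\end{align*}
At a root $-\mu$ of $q$, the $t$th term equals $q'(-\mu)V_{ik}U_{kj}$ if $K_{t}$ contains an index $k$ with $\mu_{k}=\mu$, and it vanishes otherwise. Hence $s(-\mu)=q'(-\mu)(E_{\mu})_{ij}=a(-\mu)$. The claim follows because the roots of $q$ are simple and $\deg a<\deg q$.

We compute $s=s_{1}$ from $s_{T}\coloneqq\alpha_{iT}\beta_{jT}$ and $s_{t}\coloneqq\alpha_{it}\beta_{jt}+(q_{t}/q_{t+1})\,s_{t+1}$. By induction, $\deg s_{t}<2n_{t}$, so this takes $\sum_{t}O(n_{t}\log N)=O(N\log N)$ operations. Division with remainder of polynomials of degree $O(N)$ also takes $O(N\log N)$ operations \citep[Section~9.1]{gathen2013}. Each entry of $M$ now costs $O(N\log N)$, which proves the following.

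\begin{theorem}\label{thm:log}
Theorem~\ref{thm:main} holds, in the same cost model, with $O(N^{3}\log N)$ in place of $O(N^{3}\log^{2}N)$.
\end{theorem}

\section{Applications to evolutionary dynamics}\label{sec:evol}
Both applications considered by \citet{mcavoy2026} inherit the bound of Theorem~\ref{thm:log}.

\subsection{Fixation probabilities}
For an additive game under death-Birth updating, the condition for weak selection to favor producers of a social good is an explicit inequality in the meeting times \citep{mcavoy2020}. Once these are known, it can be checked in $O(N^{3})$ operations \citep[Section~3.1]{mcavoy2026}. The total cost is thus $O(N^{3}\log N)$ per graph and $O(N^{3})$ per game.

\subsection{Identity by state}
With mutation probability $0<u\leqslant 1$, the identity-by-state probabilities $\phi_{ij}$ satisfy \eq{poisson} with $(1-u)P$ in place of $P$, $F=\frac{u}{2}\one\one^{\T}$, and $h=\one$ \citep[Section~3.2]{mcavoy2026}. Take $L\coloneqq\frac{1}{2}(I-(1-u)P)$. All of its eigenvalues are positive, so the right-hand side of \eq{G} becomes $C$. Therefore $\phi=G(F+\diag(d))$, where $Md=\one-g$, and $M$ is formed as before. To see that $M$ is invertible, suppose that $Md=0$ and let $X\coloneqq G(\diag(d))$. Then $X$ has zero diagonal and $\max_{i,j}|X_{ij}|\leqslant(1-u)\max_{i,j}|X_{ij}|$. Hence $X=0$ and $\diag(d)=LX+XL^{\T}=0$.

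\section{Discussion}\label{sec:discussion}
A Cauchy matrix-vector product returns $N$ numbers, but an entry of $M$ needs only one weighted sum of them. The weights are themselves values of the numerator $a$, up to factors that depend only on the graph. This is why \eq{key} can replace multipoint evaluation by a single multiplication.

Our bounds concern exact arithmetic. The weights $\gamma_{m}$ involve reciprocals of eigenvalue gaps, so \eq{key} may suffer severe cancellation in floating point, and we have not implemented it. For numerical work, the dense $O(N^{4})$ method benchmarked by \citet{mcavoy2026} remains the tested choice.

Finally, the proof of Theorem~\ref{thm:main} adapts to walkers that move simultaneously, provided the graph is not bipartite. The operator $LH+HL^{\T}$ becomes $H-PHP^{\T}$. Index the spectral projections by the distinct eigenvalues $\lambda$ of $P$, which now lie in $(-1,1]$, and set $G(C)\coloneqq\sum_{\lambda\neq 1}(I-\lambda P)^{-1}CE_{\lambda}^{\T}$. Then $G(C)-PG(C)P^{\T}=C-C\pi\one^{\T}$, and the construction of \sect{diagonal} works with $C_{y}\coloneqq F+\diag(\Pi^{-1}(I-P)y)$. The maximum principle holds because $P\otimes P$ is irreducible. Write $((zI-P)^{-1})_{ij}=a(z)/q(z)$ with $q(z)=\prod_{\lambda}(z-\lambda)$ of degree $n$, and let $a^{\ast}(z)\coloneqq z^{n-1}a(1/z)$ and $q^{\ast}(z)\coloneqq z^{n}q(1/z)$. Then $((I-zP)^{-1})_{ij}=a^{\ast}(z)/q^{\ast}(z)$, so
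\begin{align*}
M_{ij} &= \sum_{\lambda\neq 1}\frac{a^{\ast}(\lambda)\,a(\lambda)}{q^{\ast}(\lambda)\,q'(\lambda)} .
\end{align*}
This is again a fixed linear combination of the coefficients of one polynomial product, and the bounds of Theorem~\ref{thm:main} follow as before.

\begin{thebibliography}{99}

\bibitem[Allen et~al.(2017)]{allen2017}
B.~Allen, G.~Lippner, Y.-T. Chen, B.~Fotouhi, N.~Momeni, S.-T. Yau, and M.~A. Nowak.
Evolutionary dynamics on any population structure.
\emph{Nature}, 544:227--230, 2017.

\bibitem[von~zur Gathen and Gerhard(2013)]{gathen2013}
J.~von~zur Gathen and J.~Gerhard.
\emph{Modern Computer Algebra}.
Cambridge University Press, third edition, 2013.

\bibitem[Gerasoulis(1988)]{gerasoulis1988}
A.~Gerasoulis.
A fast algorithm for the multiplication of generalized Hilbert matrices with vectors.
\emph{Mathematics of Computation}, 50:179--188, 1988.

\bibitem[Golub et~al.(1979)]{golub1979}
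G.~H. Golub, S.~Nash, and C.~Van~Loan.
A Hessenberg--Schur method for the problem $AX+XB=C$.
\emph{IEEE Transactions on Automatic Control}, 24:909--913, 1979.

\bibitem[Gugercin et~al.(2008)]{gugercin2008}
S.~Gugercin, A.~C. Antoulas, and C.~Beattie.
$\mathcal{H}_{2}$ model reduction for large-scale linear dynamical systems.
\emph{SIAM Journal on Matrix Analysis and Applications}, 30:609--638, 2008.

\bibitem[James et~al.(1947)]{james1947}
H.~M. James, N.~B. Nichols, and R.~S. Phillips.
\emph{Theory of Servomechanisms}.
McGraw-Hill, 1947.

\bibitem[Karczmarz and Sankowski(2023)]{karczmarz2023}
A.~Karczmarz and P.~Sankowski.
Sensitivity and dynamic distance oracles via generic matrices and Frobenius form.
arXiv:2308.08870, 2023.

\bibitem[Kemeny and Snell(1960)]{kemeny1960}
J.~G. Kemeny and J.~L. Snell.
\emph{Finite Markov Chains}.
Van Nostrand, 1960.

\bibitem[Maehara et~al.(2014)]{maehara2014}
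T.~Maehara, M.~Kusumoto, and K.~Kawarabayashi.
Efficient SimRank computation via linearization.
arXiv:1411.7228, 2014.

\bibitem[McAvoy(2026)]{mcavoy2026}
A.~McAvoy.
Meeting times on graphs in near-cubic time.
arXiv:2604.18872, 2026.

\bibitem[McAvoy and Allen(2021)]{mcavoy2021}
A.~McAvoy and B.~Allen.
Fixation probabilities in evolutionary dynamics under weak selection.
\emph{Journal of Mathematical Biology}, 82:14, 2021.

\bibitem[McAvoy et~al.(2020)]{mcavoy2020}
A.~McAvoy, B.~Allen, and M.~A. Nowak.
Social goods dilemmas in heterogeneous societies.
\emph{Nature Human Behaviour}, 4:819--831, 2020.

\bibitem[Pan(2001)]{pan2001}
V.~Y. Pan.
\emph{Structured Matrices and Polynomials: Unified Superfast Algorithms}.
Birkh\"{a}user, 2001.

\bibitem[Sankowski and Wegrzycki(2019)]{sankowski2019}
P.~Sankowski and K.~Wegrzycki.
Improved distance queries and cycle counting by Frobenius normal form.
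\emph{Theory of Computing Systems}, 63, 2019. arXiv:1611.03789.

\end{thebibliography}

\end{document}
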